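# The Convex Calibration Dimension of Partial AUC: Tight Exponential Bounds for Exact and Approximate Consistency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial area under the ROC curve (pAUC) is usually optimized through a convex surrogate, and much effort has gone into making such surrogates tight. We determine how close any convex surrogate can come to the pAUC-optimal ordering of a list of $N$ items, $m<N/2$ of them positive, whose labels may be dependent. For the full AUC, a consistent surrogate needs $N-1$ dimensions. For every other false positive range it needs exactly $\binom Nm-1$, as many as the entire joint distribution of the labels.

Our main result is that the obstruction survives approximation. Fix a range $[\alpha,\beta]$ with $\beta<1$ and the class proportions. For $N^2\le d\le 2^{cN^{1/4}}$, the smallest limiting regret that a $d$-dimensional convex surrogate can guarantee on distributions with bounded ROC slope is $\Theta(1/\log^2d)$. Regret $\epsilon$ therefore costs dimension exponential in $1/\sqrt\epsilon$. Surrogates that treat the item scores symmetrically, including $\mathrm{SVM}^{\rm tight}_{\rm pAUC}$, have worst-case regret bounded away from zero on arbitrarily long lists, however their scores are decoded.

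**Keywords:** Partial AUC, Convex Surrogates, Calibration Dimension, Structural SVM

## 1. INTRODUCTION

In screening and retrieval, only part of the ROC curve is usually of interest, and a ranking is judged by the area between two false positive rates $\alpha$ and $\beta$. Building on Joachims [7], Narasimhan and Agarwal [9] treat the optimization of this area as a structured prediction problem, in which a set of instances is mapped to an ordering. Their method $\mathrm{SVM}^{\rm tight}_{\rm pAUC}$ gains accuracy by tightening a convex upper bound on the pAUC loss. This raises the question of how far better surrogates can go. Is there a convex surrogate of reasonable size whose minimizers give the optimal ordering, or nearly so?

We study the question in the standard calibration framework for subset ranking [11]. The labels in a list have an arbitrary joint distribution, and the dimension of a surrogate is the number of real outputs that the learner produces per list. Dependence is essential, since for independent labels it is optimal to sort by marginal probability. It is also common: regions from one patient and compounds with a shared scaffold have correlated labels.

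Call the regret that remains when the surrogate is fully minimized its *gap*. With $m<N/2$ positives, our results are as follows.

| Range | Dimension needed for zero gap | Best gap in dimension $d\ge N^2$ |
|---|---|---|
| $[0,1]$ | $N-1$ | $0$ |
| $[\alpha,1]$, $\alpha>0$ | $\binom Nm-1$ | $O(N^{-1/2})$ |
| $[\alpha,\beta]$, $\beta<1$ | $\binom Nm-1$ | $\Theta(1/\log^2 d)$ |

In the last column the range and class proportions are fixed. The last entry holds for $d\le2^{cN^{1/4}}$ and distributions with bounded ROC slope. Over all distributions, the same lower bound holds and our upper bound is $O(1/\log d)$.

The difficulty of approximation thus comes from the cutoff at $\beta$. This reverses the picture suggested by the pairwise hinge loss, which is convex on $[0,\beta]$ and loses convexity when $\alpha>0$ [10].

**Related Work.** Surrogates for pAUC are surveyed in [17]. The full AUC has calibrated surrogates with one score per item [2], while several other ranking measures do not [1]. Ramaswamy and Agarwal [11] introduced the convex calibration dimension and proved quadratic lower bounds for pairwise disagreement and average precision; see also [6]. Zhang obtained a quadratic bound for the $F_1$ loss [18] and an exponential one for the Jaccard loss [19]. These lower bounds concern exact calibration, and do not rule out a small surrogate with negligible gap.

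Inconsistent surrogates of least squares type are analyzed in [16]. Closest in spirit to our approximate bound, Feldman et al. [3] use statistical queries to bound the size of convex relaxations that satisfy boundedness and quantitative separation conditions. We need neither condition. We know of no earlier lower bound, exponential in a power of $1/\epsilon$, on the dimension of arbitrary convex surrogates with gap $\epsilon$ for a ranking loss.

**Organization.** Section 2 gives the setting and a general lemma. Section 3 determines the exact dimension for every weighted area under the ROC curve. Section 4 proves the lower bound for approximate calibration, and Section 5 constructs surrogates that match it.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

A list has $N=m+n$ items, with $m\ge1$ positives and $n\ge1$ negatives. A labeling is the indicator vector $y\in\{0,1\}^N$ of the *negatives*, and $Y$ is the set of all $\binom Nm$ labelings. Let $0\le\alpha<\beta\le1$. As in [9], we take $a=n\alpha$ and $b=n\beta$ to be integers.

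**Partial AUC Loss.** For an ordering $\sigma$, let $T_j$ be the position of the $j$-th negative, and let $\nu_t$ be the number of negatives in the first $t$ positions. There are $T_j-j$ positives above the $j$-th negative, and $T_j=\#\{t\ge0:\nu_t<j\}$. Hence

$$
\ell(y,\sigma)=1-\frac{\sum_{j=a+1}^{b}(T_j-j)}{m(b-a)}
=\text{const}-\frac{1}{m(b-a)}\sum_{t=0}^N\Phi(\nu_t),\tag{1}
$$

where $\Phi(\nu)=(b-\nu)_+-(a-\nu)_+$. This function is non-negative, non-increasing and 1-Lipschitz. For a distribution $p$ on $Y$, the regret of $\sigma$ is

$$\mathrm{reg}_p(\sigma)=\mathbf E_p\,\ell(y,\sigma)-\min_{\sigma'}\mathbf E_p\,\ell(y,\sigma').$$

For a random ordering we take the expected regret.

**Surrogates.** A *convex surrogate of dimension $d$* consists of a nonempty convex set $U\subseteq\mathbb R^d$, convex functions $\psi(y,\cdot):U\to[0,\infty)$, and an arbitrary decoder $\mathrm{pred}$ from $U$ to (possibly random) orderings. Its gap at $p$ is

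$$
\mathrm{gap}(p)=\lim_{\delta\downarrow0}\ \sup\Big\{\mathrm{reg}_p(\mathrm{pred}(u)):\ \mathbf E_p\psi(y,u)\le\inf_{u'}\mathbf E_p\psi(y,u')+\delta\Big\}.
$$

The surrogate is *calibrated* if its gap is zero at every $p$. The *convex calibration dimension* is the least dimension of a calibrated surrogate. The slack of $\mathrm{SVM}^{\rm tight}_{\rm pAUC}$, viewed as a function of the item scores, is a convex surrogate of dimension $N$.

### 2.2 Two Tools

**Least Squares Surrogates [12].** Suppose $\tilde\ell(y,\sigma)=\ell_0(y)+\langle A_\sigma,B_y\rangle$ with $A_\sigma,B_y\in\mathbb R^d$. Take $\psi(y,u)=\|u-B_y\|^2$ and decode by minimizing $\langle A_\sigma,u\rangle$. Near-minimizers converge to $\mathbf E_pB_y$, so

$$
\mathrm{gap}(p)\le2\max_\sigma\big|\mathbf E_p[\tilde\ell(y,\sigma)-\ell(y,\sigma)]\big|.\tag{2}
$$

**A Necessary Condition.** The next lemma is a quantitative form of the subgradient argument in [11, 6]. On a finite set $\Omega$, expectations and norms refer to the uniform distribution.

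**Lemma 1.** *Let $(p_\omega)_{\omega\in\Omega}$ be finitely many distributions on $Y$, with average $\bar p$, and put $L_\sigma(\omega)=\mathbf E_{p_\omega}\ell(y,\sigma)$. Suppose a convex surrogate of dimension $d$ has gap at most $\epsilon$ at every mixture of the $p_\omega$. Then there are a function $L_*$ on $\Omega$ and a space $V$ of mean-zero functions, with $\dim V\le d$, such that for every $\sigma$,*

$$\min_{v\in V,\ \lambda\in\mathbb R}\|L_\sigma-L_*-v-\lambda\|_1\le\epsilon+\mathrm{reg}_{\bar p}(\sigma).$$

*Proof.* Let $\Psi_\omega(u)=\mathbf E_{p_\omega}\psi(y,u)$, extended by $+\infty$ outside $U$. For proper convex functions with a common domain, the conjugate of the sum is the infimal convolution of the conjugates, and that infimum is attained [13, Theorem 16.4]. Applied at $0$, this gives vectors $v_\omega\in\mathbb R^d$ with

$$\sum_\omega v_\omega=0,\qquad \sum_\omega\Psi_\omega^*(v_\omega)=-\inf_u\sum_\omega\Psi_\omega(u).$$

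The functions $e_\omega(u)=\Psi_\omega(u)-\langle v_\omega,u\rangle+\Psi^*_\omega(v_\omega)$ are non-negative. Along a minimizing sequence $(u_i)$ for $\sum_\omega\Psi_\omega$ their sum tends to zero, so each of them does. It follows that $(u_i)$ is also minimizing for $\sum_\omega\mu_\omega\Psi_\omega$ whenever $\mu\ge0$ and $\sum_\omega\mu_\omega v_\omega=0$.

Pass to a subsequence on which the distribution of $\mathrm{pred}(u_i)$ converges, and let $L_*$ be the average of $L_\sigma$ under the limit. Let $V$ be spanned by the $d$ coordinates of $\omega\mapsto v_\omega$.

Suppose $|\varphi|\le1$ and $\varphi$ is orthogonal to $V$ and to the constants. Then $\mu=(1+\varphi)/|\Omega|$ is a probability vector of the kind above, so $\mathbf E[(1+\varphi)(L_*-L_\sigma)]\le\epsilon$. Therefore

$$\mathbf E[\varphi(L_*-L_\sigma)]\le\epsilon+\mathbf E[L_\sigma-L_*]\le\epsilon+\mathrm{reg}_{\bar p}(\sigma).$$

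By $L_1$–$L_\infty$ duality, the maximum of the left side over such $\varphi$ is the distance in the statement. ∎

Neither tool uses the particular form of $\ell$.

## 3. CHARACTERIZATION OF THE EXACT DIMENSION

A *weighted ROC loss* has the form $\text{const}-\sum_{j=1}^n\gamma_jT_j$ for a nonzero weight sequence $\gamma$. Let $\deg\gamma$ be the least degree of a polynomial taking the value $\gamma_j$ at each $j=1,\dots,n$.

**Theorem 1.** *The convex calibration dimension of the weighted ROC loss with weights $\gamma$ is*

$$\binom{N}{\min\{1+\deg\gamma,\ m,\ n\}}-1.$$

*It equals $N-1$ for the full AUC. If $m<n$, it equals $\binom Nm-1$ for the pAUC in every range other than $[0,1]$.*

*Proof.* Let $D$ be the span of the differences $\ell(\cdot,\sigma)-\ell(\cdot,\sigma')$. By (2), dimension $\dim D$ suffices. Conversely, apply Lemma 1 to the point masses on $Y$, with $\epsilon=0$. Under the uniform distribution every ordering has regret zero and every member of $D$ has mean zero, so $D\subseteq V$. It remains to compute $\dim D$.

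We use the following standard decomposition (see [5]). Under permutations of the items, $\mathbb R^Y$ is the orthogonal sum of pairwise non-isomorphic irreducible spaces $H_0,\dots,H_{\min(m,n)}$. The space $H_k$ is spanned by the products of $k$ differences $y_i-y_{i'}$ over disjoint pairs. The sum $H_0+\dots+H_k$ consists of the polynomials of degree at most $k$, and has dimension $\binom Nk$.

Let $f=\sum_j\gamma_jT_j$ for the identity ordering. The space $D$ is spanned by the permuted copies of $f-\mathbf Ef$. It is therefore the sum of those $H_k$, $k\ge1$, to which $f$ is not orthogonal. Since $f=\sum_t\sum_{j>\nu_t}\gamma_j$ is a polynomial in $y$ of degree at most $1+\deg\gamma$, no larger $k$ occurs.

Now fix $1\le k\le\min\{1+\deg\gamma,m,n\}$. For $0\le\tau\le n-k$, put $t=k-1+\tau$ and

$$\chi_\tau(y)=(y_{t+2}-y_{t+1})\prod_{l=1}^{k-1}(y_l-y_{N+1-l})\ \in H_k.$$

Where $\chi_\tau\neq0$, each of the $k$ pairs contains one negative. Moving a negative from position $t+1$ to $t+2$ increases $f$ by $\gamma_{\nu_t+1}$. Each other pair contributes one forward difference $\nabla$ in this index. Grouping by the number $i$ of negatives in positions $k,\dots,t$ gives

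$$
\sum_y\chi_\tau(y)f(y)=\sum_{i=0}^{\tau}\binom\tau i\binom{N-2k-\tau}{n-k-i}(\nabla^{k-1}\gamma)_{i+1}.
$$

This system is triangular, and its diagonal is positive because $k\le m$. If every left side vanished, then $\nabla^{k-1}\gamma$ would vanish identically, contradicting $k-1\le\deg\gamma$. Thus $H_k\subseteq D$, which proves the formula.

For the full AUC, $\gamma$ is constant. For any other range, $\nabla\gamma$ has one or two nonzero entries among $n-1$. Its degree is then at least $n-3$, so $1+\deg\gamma\ge n-1$. ∎

**Insights for an Approximate Bound.** Theorem 1 counts the components of the loss without measuring their size. Under the uniform distribution the whole loss concentrates as $N$ grows, so that distribution gives no lasting gap. We instead need labels that are correlated in large groups, arranged so that exponentially many orderings remain optimal. The loss then depends on the few groups near the point where the false positive rate reaches $\beta$, and the location of that point depends on all earlier groups. We show that no small linear space captures this dependence.

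## 4. LOWER BOUND FOR APPROXIMATE CALIBRATION

From now on, assume $m,n\ge\rho N$ for a fixed $\rho>0$. The symbols $c,C$ denote positive constants that depend only on $\alpha,\beta,\rho$ and may change between occurrences.

Call $p$ *$\Lambda$-regular* if, for every ordering and every real interval $I$ of length $|I|$,

$$\mathbf E_p\,\#\{t:\nu_t\in I\}\le\Lambda\big(|I|+\sqrt N\big).$$

This says that expected ROC curves have bounded slope, down to the sampling resolution $N^{-1/2}$. It plays the role of a bounded likelihood ratio, and it is preserved under mixtures.

**Theorem 2.** *Let $\beta<1$ and $\Lambda_0=8/(\beta\rho)$. For every convex surrogate of dimension $d$, there is a $\Lambda_0$-regular distribution $p$ with*

$$\mathrm{gap}(p)\ge\frac{c}{\log^2(d+2)}-\frac C{\sqrt N}.$$

*Consequently, if $\epsilon$ is sufficiently small and $N\ge\epsilon^{-2}$, a gap of at most $\epsilon$ requires dimension $2^{c/\sqrt\epsilon}$.*

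### 4.1 An Area Functional with No Low-Dimensional Approximation

Fix an integer $J\ge2$. For $\zeta\in\{0,1\}^k$, let $S$ be the continuous path with $S(0)=0$ and slope $J+\zeta_l$ on $[l-1,l]$. Define

$$f(\zeta)=\int_0^k\big(k-S(\tau)\big)_+\,d\tau\ \in[0,k^2],\qquad f_s(\omega)=f(s\oplus\omega).$$

**Lemma 2.** *There are $c_0>0$ and $k_0$, depending only on $J$, with the following property. If $k\ge k_0$ and $E$ is a space of functions on $\{0,1\}^k$ with $\dim E\le2^{c_0k}$, then some $f_s$ is at $L_1$ distance more than $c_0$ from $E$.*

*Proof.* As in the generalized discrepancy method (see [15]), we construct a bounded function that correlates with $f$ and has exponentially small Fourier–Walsh coefficients.

*Step 1: A swap of adjacent steps.* Let $S^{01}$ and $S^{10}$ be the paths on $[0,2]$, starting at zero, with slopes $(J,J+1)$ and $(J+1,J)$. For $x\in\mathbb Z$, put

$$h(x)=\int_0^2\big[(x-S^{01}(\tau))_+-(x-S^{10}(\tau))_+\big]\,d\tau.$$

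The two paths have the same endpoint. So changing $(\zeta_{l+1},\zeta_{l+2})$ from $(1,0)$ to $(0,1)$ increases $f$ by exactly $h(k-S(l))$.

We have $h(x)=0$ for $x\le0$ and $h(x)=1$ for $x\ge2J+1$. Thus $h'(x)=h(x)-h(x-1)$ is finitely supported, and its Fourier transform $\widehat{h'}$ is a nonzero trigonometric polynomial.

Take a nonzero, smooth, even function $\chi\ge0$ supported in

$$\Xi=\{\xi:\pi/3\le|\xi|\le2\pi/3\}.$$

Let $q$ be the real summable sequence with $\hat q=\chi\widehat{h'}$, and put $w(x)=q(x)-q(x+1)$. Summation by parts and Parseval's identity give

$$\sum_xh(x)w(x)=\sum_xh'(x)q(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi\,|\widehat{h'}|^2>0.$$

Rescale $w$ so that $\sum_x|w(x)|=1$. Then $|\hat w|\le1$, $\hat w$ is supported in $\Xi$, and $w$ does not depend on $k$.

*Step 2: The test function.* Define

$$W(\zeta)=\sum_{k/(4J)\le l\le k-2}(\zeta_{l+2}-\zeta_{l+1})\,w\big(k-S(l)\big).$$

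The integers $S(l)$ are distinct, so $|W|\le1$. Averaging each term first over $\zeta_{l+1},\zeta_{l+2}$ yields

$$\mathbf E[fW]=\frac14\sum_xh(x)w(x)\,u_k(x),$$

where $u_k(x)$ is the probability that $S(l)=k-x$ for some $l$ in the range of summation.

Extend the walk with further independent steps. Any solution of $S(l)=k-x$ has $(k-x)/(J+1)\le l\le(k-x)/J$, so it lies in that range when $x$ is fixed and $k$ is large. The renewal theorem [4, Chapter XIII] states that a walk with i.i.d. positive integer steps of greatest common divisor one hits a distant point with probability tending to the reciprocal of its mean step. Hence $u_k(x)\to1/(J+\frac12)$. By dominated convergence, there is $c_1\in(0,1)$ such that

$$\mathbf E[fW]\ge2c_1\quad\text{for all large }k.\tag3$$

Next, for $\xi\in\Xi$, the two Walsh coefficients of the one-bit function $e^{-\mathrm i\xi\zeta_1}$ have moduli $|\cos(\xi/2)|$ and $|\sin(\xi/2)|$. Both are at most $\sqrt3/2$. Every Walsh coefficient of $e^{-\mathrm i\xi S(l)}$ therefore has modulus at most $(\sqrt3/2)^l$. By Fourier inversion, the same holds for $w(k-S(l))$. The factor $\zeta_{l+2}-\zeta_{l+1}$ is bounded by one and involves other variables. So every Walsh coefficient of $W$ has modulus at most

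$$\eta=k\,(\sqrt3/2)^{k/(4J)}.$$

*Step 3: Small spaces fail.* Suppose $\dim E\le\eta^{-1/4}$ and that for every $s$ some $F_s\in E$ satisfies $\|f_s-F_s\|_1\le c_1$. Then $\|F_s\|_1\le M:=2k^2$. By Auerbach's lemma, $(E,\|\cdot\|_1)$ has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Thus $F_s=\sum_i\lambda_i(s)e_i$ with $|\lambda_i(s)|\le M$.

Put $A_i(\omega)=\mathbf E_s[W(s\oplus\omega)\lambda_i(s)]$. This is a convolution, so $\|A_i\|_2\le\eta M$. By Chebyshev's inequality and a union bound, the set

$$\mathcal G=\{\omega:|A_i(\omega)|\le M\sqrt\eta\ \text{ for all }i\}$$

has probability at least $1-\eta^{3/4}$.

For each fixed $\omega$, (3) gives $\mathbf E_s[W(s\oplus\omega)f_s(\omega)]\ge2c_1$. Integrate this over $\mathcal G$ and write $f_s=(f_s-F_s)+F_s$:

$$2c_1(1-\eta^{3/4})\le c_1+\sum_i\mathbf E[\mathbf 1_{\mathcal G}\,e_iA_i]\le c_1+M\eta^{1/4}.$$

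This is false for large $k$. Since $\eta^{-1/4}$ grows exponentially in $k$, the lemma follows. ∎

### 4.2 Proof of Theorem 2

**The Distributions.** Set

$$J=\lceil2/\rho\rceil,\qquad\delta=\rho\min\Big\{\frac{\beta-\alpha}2,\ \frac{1-\beta}{2J}\Big\}.$$

Let $k$ be the least integer with $k\ge k_0$ and $2^{c_0k}\ge d+2$. We may assume $k\le\delta N$, since otherwise the claimed bound is negative for a suitable $C$. Put $g=\lfloor\delta N/k\rfloor$ and $r=(J+1)g$. Then

$$kg\le\tfrac12\min\{b-a,\ m\},\qquad 2Jkg\le n-b.$$

Fix a partition of the items into the following parts. For $\omega\in\{0,1\}^k$, their label counts are:

- a *head* of size $t_0=b+m-2kg$, with $b-kg$ negatives;
- *groups* $G_{l,e}$ of size $r$, for $1\le l\le k$ and $e\in\{0,1\}$, with $\big(J+(\omega_l\oplus e)\big)g$ negatives;
- a *tail* of $n-b-2Jkg$ items, all negative.

The totals are $m$ positives and $n$ negatives. Under $p_\omega$, the negatives within each part form a uniformly random subset of the prescribed size, independently across parts.

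A head item is negative with probability between $\beta\rho/2$ and $1-\rho/2$. A group item is negative with probability at least $J/(J+1)\ge1-\rho/2$. So for every $\omega$, head items are the least likely to be negative and tail items the most likely.

For any ordering, let $\bar\nu_t=\mathbf E_{p_\omega}\nu_t$. Since $\nu_t$ is a sum of independent hypergeometric variables, its variance is at most $N/4$. This has two consequences.

First, $\bar\nu_t$ increases by at least $\lambda=\beta\rho/2$ per step. At most $(|I|+2\sqrt N)/\lambda+1$ values of $t$ have $\bar\nu_t$ within $\sqrt N$ of an interval $I$. By Chebyshev's inequality, the other values contribute at most

$$2\sum_{i\ge0}\frac{N}{4(\sqrt N+\lambda i)^2}\le\frac12+\frac{\sqrt N}{2\lambda}$$

to $\sum_t\mathbf P(\nu_t\in I)$. Hence every $p_\omega$, and every mixture of them, is $\Lambda_0$-regular.

Second, let $\bar L_\sigma(\omega)$ be the right side of (1) with $\bar\nu_t$ in place of $\nu_t$. Since $\Phi$ is 1-Lipschitz,

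$$|L_\sigma(\omega)-\bar L_\sigma(\omega)|\le C/\sqrt N\quad\text{for all }\sigma,\omega.\tag4$$

**Exponentially Many Optimal Orderings.** For $s\in\{0,1\}^k$, let $\sigma_s$ list the head, then $G_{1,s_1},\dots,G_{k,s_k}$, then the other groups, and finally the tail. We claim that for each $t$, the ordering $\sigma_s$ maximizes $\mathbf E_\omega\Phi(\bar\nu_t)$ over all orderings.

For $t\le t_0$, it minimizes $\bar\nu_t$ for every $\omega$, and the claim follows.

For $t>t_0$, consider any set of $t$ items. Exchanging a non-head item for a missing head item does not increase $\bar\nu_t$ for any $\omega$. So we may assume that the set contains the head. Then $\bar\nu_t\ge b-kg\ge a$, and $\Phi(\bar\nu_t)=(b-\bar\nu_t)_+$.

Put $\tau=(t-t_0)/r$. If $\tau\ge k$, then $\bar\nu_t\ge b-kg+Jkg\ge b$, so every ordering has value zero. If $\tau<k$, we may further exchange any tail items for unused group items. Let $x_{l,e}$ be the fraction of $G_{l,e}$ in the set, and let $z_l=x_{l,0}-x_{l,1}$. Then

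$$\bar\nu_t=b-kg+g\big(J+\tfrac12\big)\tau-\frac g2\sum_lz_l(-1)^{\omega_l},\qquad\|z\|_\infty\le1,\quad\|z\|_1\le\tau.$$

As a function of $z$, the value $\mathbf E_\omega(b-\bar\nu_t)_+$ is convex and invariant under signed permutations. The vertices of the displayed polytope are the signed permutations of $(1,\dots,1,\tau-\lfloor\tau\rfloor,0,\dots,0)$, with $\lfloor\tau\rfloor$ ones. Each vertex is therefore a maximizer, and $\sigma_s$ realizes one. This proves the claim.

Together with (4), the claim gives

$$\mathrm{reg}_{\bar p}(\sigma_s)\le C/\sqrt N\quad\text{for every }s.\tag5$$

**Their Losses.** Let $S$ be the path associated with $\zeta=s\oplus\omega$. Under $\sigma_s$, at position $t=t_0+r\tau$ with $0\le\tau\le k$, we have $\Phi(\bar\nu_t)=g(k-S(\tau))_+$. Earlier positions contribute a constant to (1), and later ones contribute zero. Replacing this monotone sum by an integral changes the loss by at most $gk/(m(b-a))\le C/N$. Using (4),

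$$\big|L_{\sigma_s}-\text{const}+\theta f_s\big|\le\frac C{\sqrt N},\qquad\theta=\frac{gr}{m(b-a)}\ge\frac{\delta^2}{4k^2}.\tag6$$

Let $\epsilon$ be the supremum of the gap over mixtures of the $p_\omega$. Take $V$ and $L_*$ from Lemma 1, and let $E$ be spanned by $V$, $L_*$ and the constants. Then $\dim E\le d+2\le2^{c_0k}$.

By Lemma 1, (5) and (6), every $\theta f_s$ is within $\epsilon+C/\sqrt N$ of $E$ in $L_1$. Lemma 2 now gives

$$\epsilon+\frac C{\sqrt N}>c_0\theta\ge\frac{c_0\delta^2}{4k^2}.$$

Since $k\le C\log(d+2)$, the theorem follows. ∎

The lower bound on the gap also extends to heavily imbalanced lists with $m,a,b$ unchanged. Append any number of items that are always negative. Moving these to the end never increases the loss, so a surrogate for the longer list restricts to one for the shorter list with no larger gap.

### 4.3 Consequence for Score-Based Surrogates

A surrogate is *symmetric of order $R$* if its coordinates are indexed by $R$-tuples of items, and both $U$ and $\psi$ are invariant under relabeling the items. Its decoder may still be arbitrary. The surrogates of [9] are symmetric of order one, and symmetric surrogates on pairwise preferences have order two.

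**Theorem 3.** *If $\beta<1$, every symmetric convex surrogate of order $R$ has gap at least*

$$\frac{c}{R^2\log^2(R+1)}-\frac C{\sqrt N}$$

*at some $\Lambda_0$-regular distribution.*

*Proof.* Use the construction of Section 4.2. Let $U_0$ consist of the points of $U$ fixed by all permutations that preserve each of its $2k+2$ parts. These permutations preserve every $p_\omega$. By convexity, averaging a point over them does not increase its risk under any mixture. Restricting the surrogate to $U_0$ therefore preserves each infimum and does not increase the gap.

The orbit of an $R$-tuple is determined by the parts containing its entries and by which entries coincide. So $U_0$ has dimension at most $((2k+2)R)^R$. Some $k\le CR\log(R+1)$ with $k\ge k_0$ makes this at most $2^{c_0k}-2$. The proof of Theorem 2 applies with this $k$. ∎

## 5. SURROGATES ATTAINING THE BOUNDS

### 5.1 General Ranges

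The construction combines power series features, as in [14], with random projection, as in [8]. To match Theorem 2, we make the approximation error concentrate near the two ends of the range.

**Theorem 4.** *For every integer $1\le k\le\sqrt N$, there is a least squares surrogate of dimension at most $CN8^k$ whose gap is at most $C/k$ at every distribution. For every $\Lambda\ge1$, its gap is at most $C\Lambda/k^2$ at every $\Lambda$-regular distribution.*

*Proof.* Let $F(z)=\Phi(Nz)/N$, so that $|F|\le1$ on $\mathbb R$. Fix a real, even Schwartz function $K$ with integral one and Fourier transform supported in $[-1,1]$. Let $P$ be the convolution of $F$ with $kK(k\,\cdot)$.

Convolution with $K$ preserves affine functions, so it changes $z_+$ by $\int(v-|z|)_+K(v)\,dv$. This quantity decreases rapidly in $|z|$. Rescaling gives

$$|P(z)-F(z)|\le\frac Ck\sum_{z_0\in\{a/N,\ b/N\}}\big(1+k|z-z_0|\big)^{-2}.\tag7$$

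Bernstein's inequality $\|K^{(j)}\|_{L_1}\le\|K\|_{L_1}$ gives $\sup|P^{(j)}|\le Ck^j$ for every $j$. Hence $P(z)=\sum_jp_jz^j$ with $\sum_j|p_j|\le Ce^k$. For $x,y\in\{0,1\}^N$, define

$$A(x)=\bigoplus_j\mathrm{sign}(p_j)\sqrt{|p_j|}\,\Big(\frac x{\sqrt N}\Big)^{\otimes j},\qquad B(y)=\bigoplus_j\sqrt{|p_j|}\,\Big(\frac y{\sqrt N}\Big)^{\otimes j}.$$

These vectors have squared norm at most $Ce^k$, and $\langle A(x),B(y)\rangle=P(x^\top y/N)$.

By the Johnson–Lindenstrauss lemma, any $M$ vectors of norm at most one can be mapped to dimension $O(\kappa^{-2}\log M)$ with all inner products preserved to within $\kappa$. Here $M\le2^{N+1}$. We obtain vectors $A'(x),B'(y)$ of dimension $O(Ne^{2k}k^4)\le CN8^k$ whose inner products are within $k^{-2}$ of $P(x^\top y/N)$.

Let $x_t$ indicate the first $t$ items of $\sigma$, so that $\nu_t=x_t^\top y$. Define $\tilde\ell$ by replacing $\Phi(\nu_t)$ in (1) with $N\langle A'(x_t),B'(y)\rangle$. This has the form required for (2), and by (7),

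$$|\tilde\ell-\ell|\le\frac C{k^2}+\frac C{kN}\sum_{j\in\{a,b\}}\sum_{t=0}^N\Big(1+\frac{k|\nu_t-j|}N\Big)^{-2}.$$

The right side is always at most $C/k$.

Now suppose $p$ is $\Lambda$-regular, and divide the line into intervals of length $N/k\ge\sqrt N$. Each contains $\nu_t$ for at most $2\Lambda N/k$ values of $t$ in expectation. The inner sum therefore has expectation at most $C\Lambda N/k$, and $\mathbf E_p|\tilde\ell-\ell|\le C\Lambda/k^2$. Both claims follow from (2). ∎

Taking $k$ proportional to $\log d$ and combining with Theorem 2 gives the tight rate.

**Corollary 1.** *Fix $\alpha<\beta<1$, $\rho>0$ and $\Lambda\ge\Lambda_0$. For large $N$ and $N^2\le d\le2^{cN^{1/4}}$, the infimum over convex surrogates of dimension $d$ of the worst-case gap on $\Lambda$-regular distributions is $\Theta(1/\log^2d)$.*

### 5.2 Ranges Ending at One

The assumption $\beta<1$ in Theorem 2 cannot be dropped.

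**Theorem 5.** *If $\beta=1$, there is a convex surrogate of dimension $N^2$ with gap at most $C/\sqrt N$ at every distribution.*

*Proof.* Here $\Phi(\nu)=n-\max(\nu,a)$ is concave on $[0,n]$. Let $U$ be the set of doubly stochastic $N\times N$ matrices. Define $\psi(y,u)$ by replacing $\nu_t$ in (1) with

$$\bar\nu_t=\sum_iy_i\sum_{t'\le t}u_{it'}.$$

This function is convex and agrees with $\ell$ at permutation matrices. Its minimum risk is therefore at most the optimal pAUC risk. Adding a constant makes it non-negative without affecting the gap.

To decode, draw $\tau_i$ independently from the $i$-th row of $u$ and sort the items by $\tau_i$. The set $Z_t=\{i:\tau_i\le t\}$ is an initial segment of the resulting ordering. Its size has mean $t$, its number of negatives has mean $\bar\nu_t$, and both have variance at most $N/4$. Its number of negatives differs from $\nu_t$ by at most $\big||Z_t|-t\big|$, so $\mathbf E|\nu_t-\bar\nu_t|\le\sqrt N$. Hence

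$$\mathbf E\,\ell(y,\mathrm{pred}(u))\le\psi(y,u)+C/\sqrt N\quad\text{for all }y,u,$$

which proves the claim. ∎

## 6. CONCLUSION

When labels may be dependent and positives are in the minority, restricting the AUC to any proper false positive range raises its convex calibration dimension from linear to the largest possible value. For $\beta<1$, even approximate consistency requires dimension exponential in $1/\sqrt\epsilon$, and this rate is attained when ROC slopes are bounded. In particular, no further tightening of a symmetric convex bound on the item scores can remove its worst-case regret.

Two questions remain open. Without the slope condition, we place the optimal gap only between the orders $\log^{-2}d$ and $\log^{-1}d$. Also, Theorem 4 controls the dimension of the surrogate, and we have not addressed the running time of its decoder.

## 7. REFERENCES

[1] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

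[2] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML*, 2012.

[3] V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, 3rd edition, 1968.

[5] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23(1), 2016.

[6] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. In *NeurIPS*, 2021.

[7] T. Joachims. A support vector method for multivariate performance measures. In *ICML*, 2005.

[8] T. Lee and A. Shraibman. An approximation algorithm for approximation rank. In *CCC*, 2009.

[9] H. Narasimhan and S. Agarwal. $\mathrm{SVM}^{\rm tight}_{\rm pAUC}$: A new support vector method for optimizing partial AUC based on a tight convex upper bound. In *KDD*, 2013.

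[10] H. Narasimhan and S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation*, 29(7), 2017.

[11] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[12] H. G. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *NIPS*, 2013.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

[15] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

[16] K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. In *NeurIPS*, 2018.

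[17] T. Yang and Y. Ying. AUC maximization in the era of big data and AI: A survey. arXiv:2203.15046, 2022.

[18] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[19] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. Preprint, 2026. (Cited from memory; not used in any proof.)
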